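# Ockham's Razor, Sufficiency, and the Comparison of Inductive Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ockham's razor adds no information to the data. But how much does it throw away? Suppose that the observations are independent and identically distributed, that the question has finitely many answers, and that some method answers it consistently. No other regularity is assumed. It is shown that the answers can be refined into a countable simplicity order, and that for each $\epsilon>0$ there is an Ockham method whose dated list of conjectures is sufficient up to $\epsilon$. From the list alone one can match, within $\epsilon$, the worst-case risk over each theory of every method with discrete outputs, under every loss bounded by one. If the order has no least element, nature must be allowed to delay the start of the data. With the same proviso, the statistical problem is equivalent to a noise-free game of the kind studied by Kelly. Consequently, the trees of reversals that nature can force classify such problems up to mutual imitation, and the largest gap in minimax risk between two problems is the value of an explicit game on their simplicity orders.

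## 1 Introduction

A laboratory collects data for many years. It follows Ockham's razor, moving to a more complex theory only when the data demand it, and it keeps a dated list of its announcements. Then the data are lost and only the list survives. What can no longer be done?

One expects a long answer. The list was compiled for one purpose, and other people have other purposes. Some face deadlines, some must choose policies, and some care nothing about changing their minds. Surely they need the data.

Kelly (2007) argued that simplicity conveys no information about the truth. He defended the razor instead by proving that it minimizes worst-case errors, retractions, and delays to retractions. His argument invites two doubts. It is conducted in an idealized setting, in which noise-free "effects" appear at times chosen by nature. And it appeals to particular costs, which a skeptic need not share.

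This paper addresses both doubts at once. For solvable questions with finitely many answers about independent, identically distributed data, the idealization is exact: the statistical problem has the same minimax risks as a noise-free game of effects, for all bounded losses on streams of discrete outputs. An Ockham method carries out the reduction, so its announcements serve all those purposes almost as well as the data do. Moreover, if any such loss makes one problem harder than another, then a loss that merely demands convergence and restricts reversals does so by at least as much.

Three qualifications apply throughout. Performance means worst-case risk over the worlds in which a given theory is true. The Ockham method may have to announce which of several kinds of world within a theory it favors. And if no kind of world is simplest, the start of the data must be subject to delay. The last two qualifications are unnecessary for normal means, polynomial degree, and standard causal discovery.

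## 2 Earlier Accounts

Four lines of work supply ideas used below.

### 2.1 Retraction Efficiency

Kelly (2007) proved his efficiency theorem for noise-free data and sketched how nature can force retractions from statistical methods. Kelly and Mayo-Wilson extended the theorem to random strategies (2010a) and obtained lower bounds on statistical retractions in causal discovery (2010b). Genin (2018) developed a statistical razor that bounds the chance of conjecturing a theory more complex than the truth. The forcing argument and the topological conception of simplicity used here come from that work. Each of these accounts fixes its criterion of success in advance.

### 2.2 Topological Criteria

Dembo and Peres (1994), Genin and Kelly (2017), and Boeken et al. (2026) characterize several kinds of testability by means of the weak topology, under conditions on the distributions or on the tests. Ramdas (2026) characterizes sequential tests of power one without such conditions, in terms of countably many finite-sample tests. The topology generated by tests goes back to Le Cam and Schwartz (1960). These results say when a given standard can be met. The aim here is to determine the minimax risk for every bounded loss.

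### 2.3 Comparison of Experiments

According to Blackwell (1953) and Le Cam (1964), one experiment is as informative as another if it can be used to reproduce the other's decisions. Greenshtein (1996) treats sequential experiments, and Hájek (1967) defines sufficiency for a parameter of interest by mixing over the remaining parameters. The concept of imitation defined below adapts these ideas.

### 2.4 Trees of Mind-changes

For noise-free data, Wadge (1983) compared questions by continuous reducibility. Hertling (1993) and Selivanov (2007) classified questions with finitely many answers by labelled forests, and Kihara and Montalbán (2019) extended the classification through the Borel hierarchy. Labelled trees, well-quasi-ordering, and the device of shrinking a neighborhood until its complexity stops falling are borrowed from that literature. In the present setting the data are noisy, no topology is given, losses may depend on time, and the comparison is quantitative.

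## 3 Diagnosis

There are two obstacles to identifying a statistical problem with a game of effects. First, a sample typically refutes nothing, while providing graded evidence that the game omits. Second, an arbitrary family of distributions comes with no list of effects.

The first obstacle is overcome by forging the missing evidence. The second is overcome by observing that a method with discrete outputs uses only countably many tests, and that, for a finite question, some countable set of tests leaves nature as little power as possible.

## 4 The Forger

Suppose that a laboratory observes normal variables of unit variance and asks whether their mean is zero. If the mean is not zero, the laboratory almost surely says so eventually. If it is zero, the chance of such an announcement is at most $\epsilon$.

A forger, who hears only the announcement, must publish one observation per day. He publishes standard normal noise until the announcement arrives, say on day $\tau$. From then on he adds $\epsilon/\sqrt{\tau}$ to each number. His earlier entries had the wrong mean, but so slightly that their joint law is within $\epsilon$, in total variation, of what it should have been. So his entire, infinite notebook is within $\epsilon$ of a genuine notebook from a randomly chosen world in which the same theory is true.

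The tale has three notable features.

1. The forger keeps pace with the laboratory and never revises an entry.
2. He gets the size of the effect wrong, but he gets the theory right.
3. A client whose guarantee holds throughout each theory loses at most $\epsilon$ by using the forgery, whatever her loss in $[0,1]$ may be.

It remains to show that nothing here depends on normality, on parameters, or on a given list of effects.

## 5 Some Examples

**Normal means.** Observe a normal vector with identity covariance, and ask which coordinates of its mean are non-zero. Order the answers by inclusion. Two facts matter. The proposition that the truth is at least as complex as a given answer is open in the weak topology. And each world of a simpler answer is a limit, in total variation, of worlds of each more complex answer.

**Polynomial degree.** Observe $(X,f(X)+Z)$, where $X$ is uniform on $[0,1]$, $Z$ is independent standard normal noise, and $f$ is a polynomial. Ask for the degree, counting constants as degree zero. The same two facts hold, since polynomials of bounded degree form a closed family and a small leading term can always be added.

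**Causal structure.** Fix a finite set of variables. Consider either the non-degenerate Gaussian distributions, or the strictly positive binary distributions, that are faithful to some directed acyclic graph. Ask for the Markov equivalence class, and order the classes by inclusion of their conditional dependencies. Dependence is an open condition. A distribution from a simpler class is Markov to the graphs of a more complex class, and faithful parameters are dense (Spirtes et al. 2000, Meek 1995). So the two facts hold, with the same order in both cases.

**A nonparametric mean.** Among all distributions on the line with finite variance, ask whether the mean is zero. Comparing the absolute sample mean with $n^{-1/4}$ answers the question consistently. But a small mass placed far away moves the mean anywhere (Bahadur and Savage 1956), so each answer is dense in total variation. The two facts hold if each answer is ranked as at least as simple as the other.

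## 6 Problems, Methods, and Losses

A *problem* $\mathcal P$ consists of a non-empty set $K$ of worlds, a probability law for the data stream $X_1,X_2,\ldots$ in each world, and a map $w\mapsto T_w$ from $K$ onto a countable set $\Pi$ of *answers*. When convenient, an answer is identified with the set of worlds in which it is true.

In a *sampling problem*, $K$ is an arbitrary set of probability measures on an arbitrary measurable space, and the data in world $p$ are independent with law $p$. The *delayed version* $\mathcal P^+$ has worlds $(p,d)$, for $d\geq0$, in which $d$ blanks precede the sample and $T_p$ is true.

A *method* $M$ has a countable set of possible outputs. Its $n$th output $M_n$ is a measurable function of $X_1,\ldots,X_n$ and of an independent random seed. Outputs may be answers, policies, rational degrees of belief, or discrete data. Let $M[w]_n$ denote the law in $w$ of the tail $(M_n,M_{n+1},\ldots)$. If $\lambda$ is a probability distribution on countably many worlds, let $M[\lambda]_n$ be the corresponding mixture. A problem is *solvable* if some method outputs $T_w$ with chance tending to one in each world $w$.

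A *loss* $L$ specifies a countable set of outputs and assigns to each answer $T$ and infinite output stream $y$ a number $L(T,y)\in[0,1]$, measurably in $y$. Thus $L$ may count errors or retractions up to a cap, impose deadlines, or penalize failure to converge. The *minimax risk* is:

$$R(\mathcal P,L)=\inf_M\ \sup_{w\in K}\ E_w\,L(T_w,(M_1,M_2,\ldots)).$$

## 7 Imitation

Let $\mathcal P,\mathcal Q$ have the same set of answers. Let $N$ be a method for $\mathcal P$ and $M$ a method for $\mathcal Q$, with the same possible outputs. Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

Say that $N$ *imitates $M$ within $\epsilon$* if there are numbers $\epsilon_n\leq\epsilon$, tending to zero, with the following property. For each world $w$ of $\mathcal P$ there is a distribution $\lambda$ on countably many worlds of $\mathcal Q$, all with answer $T_w$, such that:

$$\|N[w]_n-M[\lambda]_n\|\leq\epsilon_n\quad\text{for all } n\geq1.$$

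The case $n=1$ compares the entire output streams. So for every loss and every answer $T$, the worst-case risk of $N$ over $T$ exceeds that of $M$ by at most $\epsilon$. Since $\epsilon_n\to0$, tail events have exactly the same chance under both laws. In particular, if $M$ almost surely converges to the truth, so does $N$.

Say that $\mathcal P$ is *as informative as* $\mathcal Q$, written $\mathcal P\succeq\mathcal Q$, if each method for $\mathcal Q$ can be imitated in $\mathcal P$ within each $\epsilon>0$. Then $R(\mathcal P,L)\leq R(\mathcal Q,L)$ for all $L$. Imitations compose, with errors adding, so $\succeq$ is transitive. Problems are *equivalent* if each is as informative as the other.

A *decoding* of a method $S$ is a method whose $n$th output depends only on $S_1,\ldots,S_n$ and a fresh seed. Say that $S$ is *$\epsilon$-sufficient* for a problem if every method for that problem is imitated within $\epsilon$ by a decoding of $S$.

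## 8 Simplicity Orders

Fix a sampling problem. A *test* is a measurable function $f$ from samples of some fixed size into $[0,1]$. Write $p(f)$ for its expectation in $p$. A *battery* $F$ is a countable set of tests. The *$F$-topology* is the coarsest topology on $K$ that makes $p\mapsto p(f)$ continuous for each $f\in F$. It has a countable base.

A *labelled order* is a countable set $\Gamma$ of *states*, with a reflexive, transitive relation $\leq$ and an answer $T_s$ attached to each state $s$. A *homomorphism* is a map that preserves order and labels. It need not be one-to-one. A *tree* is a labelled order that is a rooted tree, with the root least and each node at finite height.

An *$F$-realization* of $\Gamma$ is a family of non-empty sets $K_s\subseteq T_s$ such that:

$$s\leq s'\quad\text{implies}\quad K_s\subseteq \mathrm{cl}_F(K_{s'}).$$

So nature, posing as a world of $K_s$, can move to $K_{s'}$ while disturbing any finitely many tests in $F$ as little as she likes. Say that $\Gamma$ is *forcible* if it has an $F$-realization for every battery $F$. Forcible trees are a branching version of Kelly's forcible sequences of answers: nature keeps several continuations open.

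A *simplicity order* for the problem is a labelled order $\Gamma$, together with an assignment to each world $p$ of a state $s_p$ labelled $T_p$, such that:

1. for some battery $F$, each set $\{p:s\leq s_p\}$ is $F$-open;
2. $\Gamma$ is forcible;
3. if $s\leq s'\leq s$ and $T_s=T_{s'}$, then $s=s'$.

The first condition says that complexity can be verified. The second says that nature can always reveal more of it. In each example of section 5 the answers themselves form a simplicity order with a least state, because a battery generates the weak topology and all tests are continuous in total variation. For finite questions, no such good fortune is needed.

**Theorem 1 (existence)** *Every sampling problem with finitely many answers has a simplicity order.*

The construction follows section 16 of Kelly (2007), with trees in place of sequences. The analogue of the convergence axiom assumed there is proved.

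Finiteness cannot simply be dropped. Ask for the exact bias of a coin, given that it is $1/2$ or $1/2+1/j$ for some $j\geq3$. Condition 1 would put the state of some $1/2+1/j$ above the state of $1/2$. Condition 2 would then fail for any battery containing the indicator of heads.

## 9 Sufficiency of Ockham's Razor

Let $\Gamma$ be a simplicity order. Add an element '?', strictly below every state and labelled by no answer. A sequence *ascends* if each entry is $\leq$ the next. The *effect game* $\mathcal G_\Gamma$ is the following noise-free problem. A world is an ascending sequence in $\Gamma\cup\{?\}$ that is eventually constant at some $s\in\Gamma$. The data stream is the sequence itself, and the true answer is $T_s$.

When $\Gamma$ is a family of finite sets of effects ordered by inclusion, this is Kelly's problem in different notation. One passes from his data to these by reporting the most recent Ockham answer, and back again by presenting the effects in the current state.

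A method $O$ for $\mathcal P$ or $\mathcal P^+$, with outputs in $\Gamma\cup\{?\}$, is *$\epsilon$-Ockham* if there are numbers $\epsilon_n\leq\epsilon$, tending to zero, such that in every world with sampling distribution $p$:

1. almost surely, $O$ is eventually constant at $s_p$;
2. for each $n$, the tail $(O_n,O_{n+1},\ldots)$ ascends with chance at least $1-\epsilon_n$.

So, with chance at least $1-\epsilon$, every state that $O$ ever announces is at least as simple as the true one.

**Theorem 2 (Ockham sufficiency)** *Let $\mathcal P$ be a solvable sampling problem with simplicity order $\Gamma$, and let $\epsilon,\eta>0$. Then:*

1. *$\mathcal P^+$ has an $\epsilon$-Ockham method;*
2. *every $\epsilon$-Ockham method is $(\epsilon+\eta)$-sufficient for $\mathcal P^+$;*
3. *$\mathcal P^+$ is equivalent to $\mathcal G_\Gamma$.*

*If $\Gamma$ has a least state, all three statements also hold with $\mathcal P$ in place of $\mathcal P^+$.*

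By theorem 1, this covers every solvable sampling problem with finitely many answers. The Ockham method is chosen once, before the method to be imitated and before the loss. When the data are discrete, the method to be imitated may simply copy them, so an entire data stream can be forged from the announcements. When the states are theories, there is a converse.

**Corollary 3 (minimality)** *In the setting of theorem 2, suppose that distinct states have distinct labels. Then every $\epsilon$-sufficient method has an $(\epsilon+\eta)$-Ockham decoding, for each $\eta>0$.*

So a summary of the data is sufficient just insofar as an Ockham method can be read off from it.

Convergence to the truth does not ensure that. Ask whether a coin's bias $p\in(0,1)$ exceeds $1/2$, where "no" is the simpler answer. Let $S$ say "no" exactly when the frequency of heads lies in $(0,\,1/2+n^{-1/4}/4]$. Then $S$ almost surely converges to the truth. When $p=0.9$, it says "yes" forever with positive chance, so an almost surely convergent decoding must eventually say "yes" on that stream. But when $p$ is near zero, $S$ very probably begins with an arbitrarily long run of "yes". The decoding then says "yes" and must later descend. Hence $S$ is not $\epsilon$-sufficient for any $\epsilon<1$.

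## 10 Forcible Trees as a Complete Invariant

A *path* in $\Gamma$ is a non-empty, finite, ascending sequence of states without immediate repetitions. Let $\Gamma^*$ be the set of paths, ordered by extension, with each path labelled like its last state. It is a disjoint union of trees.

A *translation* from $\Gamma$ to a labelled order $\Delta$ is an order-preserving map $h:\Gamma^*\to\Delta\cup\{?\}$. It *errs* at path $c$ if $h(c)$ is not labelled $T_c$. Thus a translator watches nature climb $\Gamma$ and tries to display the same answers while climbing $\Delta$.

**Theorem 4 (comparison)** *Let $\mathcal P,\mathcal Q$ be solvable sampling problems with the same answers and with simplicity orders $\Gamma,\Delta$. The following statements are equivalent:*

1. *$\mathcal P^+$ is as informative as $\mathcal Q^+$;*
2. *every tree forcible in $\mathcal P$ is forcible in $\mathcal Q$;*
3. *some translation from $\Gamma$ to $\Delta$ never errs.*

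Kelly observed that forcing structure survives every re-description of a problem. Theorem 4 supplies a converse: up to equivalence, there is nothing else to survive.

Here and below, the superscript can be dropped from any problem whose order has a least state. For example, Gaussian and binary causal discovery are equivalent. Gaussian data can be converted, one observation at a time, into a stream that is within $\epsilon$ of a sample from a random, faithful binary network of the same Markov equivalence class.

**Corollary 5 (quantization of risk)** *Fix a finite set of answers and a loss $L$. As $\mathcal P$ ranges over all solvable sampling problems with those answers, the values $R(\mathcal P^+,L)$ form a well-ordered, hence countable, set of real numbers.*

So however one tunes the noise or the shapes of the hypotheses, these risks cannot sweep out an interval. Ambainis (2008) found a related well-ordering among the success probabilities for one criterion of learning recursive functions.

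## 11 Exact Differences in Information

In the spirit of Le Cam, define the *deficiency* of $\mathcal P$ with respect to $\mathcal Q$ as:

$$\delta(\mathcal P,\mathcal Q)=\sup_L\ \bigl(R(\mathcal P,L)-R(\mathcal Q,L)\bigr).$$

The supremum is over all losses. One of them is the *reversal loss* $L_\Delta$, whose outputs lie in $\Delta\cup\{?\}$. It is zero if the output stream ascends and settles on a state labelled with the true answer, and it is one otherwise.

**Theorem 6 (exact deficiency)** *Under the assumptions of theorem 4, $R(\mathcal Q^+,L_\Delta)=0$ and*

$$\delta(\mathcal P^+,\mathcal Q^+)\ =\ R(\mathcal P^+,L_\Delta)\ =\ \inf_H\ \sup_{c\in\Gamma^*}\ \Pr(H\text{ errs at }c),$$

*where $H$ ranges over random translations from $\Gamma$ to $\Delta$.*

So no loss separates the two problems more sharply than the reversal loss does. If both orders are finite partial orders, the deficiency is the value of a finite game with payoffs zero and one, and is therefore rational.

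The vanishing of the deficiency is a weaker demand than imitation, which also controls the tails. In two broad cases it comes to the same thing.

**Theorem 7 (risks determine trees)** *Under the assumptions of theorem 4, suppose that $\Gamma$ is a finite partial order or that there are just two answers. Then $\delta(\mathcal P^+,\mathcal Q^+)=0$ if and only if every tree forcible in $\mathcal P$ is forcible in $\mathcal Q$.*

Whether this holds for all finite questions is left open.

For an illustration of theorem 6, let $\mathcal C_n$ be the problem of deciding whether an even or an odd number of $n$ normal means are non-zero. Its simplicity order is the chain $0<1<\cdots<n$, labelled by parity.

**Proposition 8 (the price of extra reversals)** *If $1\leq k<n$, then*

$$\delta(\mathcal C_n,\mathcal C_k)=\begin{cases}\dfrac{n-k}{2(n-1)}&\text{if } n-k \text{ is even;}\\[2ex] \dfrac{n-k+1}{2n}&\text{if } n-k\text{ is odd.}\end{cases}$$

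A second illustration shows that forcible sequences alone would not suffice. In $\mathcal P$, a normal mean lies in $(-1,1)$, and the answers $A,B,C$ are "zero", "positive", and "negative". In $\mathcal Q$, the mean lies in $[0,1)\cup[2,3)$, and $A=\{0,2\}$, $B=(0,1)$, $C=(2,3)$. The first order has one $A$ state below both $B$ and $C$. The second has two $A$ states, one below each. The same sequences are forcible in both. But every translation errs at one of the paths $(A)$, $(A,B)$, $(A,C)$, and each of these can be made the only error. Hence $\delta(\mathcal P^+,\mathcal Q^+)=1/3$.

## 12 Ockham, Compression, and "Information"

Kelly objected that information-theoretic defenses of the razor involve no real communication. Theorem 2 concerns a real channel, running from the laboratory to its clients. Suppose that the order is a partial order and that the longest chain up to the true state has $c$ steps, so that $c$ is the empirical complexity in Kelly's sense. With high chance the laboratory sends at most $c+1$ dated messages in all. Those messages can replace the infinite data stream. No code lengths or prior probabilities have been stipulated.

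The claim has limits. The forged world may have much smaller effects than the real one, so nothing is promised about speed at a particular parameter value. Unbounded losses are covered only after truncation. Theorem 1 is not constructive. And sufficiency is a different virtue from the stage-by-stage unique optimality that Kelly proves for noise-free data.

Within those limits, simplicity and information are exactly related. The razor tells one nothing that the data did not, and it retains what the data had to offer to anyone who wants a guarantee over each theory.

## 13 Bibliography

Ambainis, A. (2008) "Probabilistic and Team PFIN-type Learning: General Properties," *Journal of Computer and System Sciences* 74: 457-489.

Bahadur, R. and Savage, L. (1956) "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *Annals of Mathematical Statistics* 27: 1115-1122.

Blackwell, D. (1953) "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics* 24: 265-272.

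Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. (2026) "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements," arXiv:2601.13946.

Dembo, A. and Peres, Y. (1994) "A Topological Criterion for Hypothesis Testing," *Annals of Statistics* 22: 106-117.

Genin, K. (2018) *The Topology of Statistical Inquiry*, doctoral thesis, Carnegie Mellon University.

Genin, K. and Kelly, K. (2017) "The Topology of Statistical Verifiability," *Proceedings of TARK 2017*, arXiv:1707.09378.

Greenshtein, E. (1996) "Comparison of Sequential Experiments," *Annals of Statistics* 24: 436-448.

Hájek, J. (1967) "On Basic Concepts of Statistics," *Proceedings of the Fifth Berkeley Symposium* 1: 139-162.

Hertling, P. (1993) *Topologische Komplexitätsgrade von Funktionen mit endlichem Bild*, Informatik-Berichte 152, FernUniversität Hagen.

Kelly, K. (2007) "Ockham's Razor, Truth, and Information," manuscript of December 10, Carnegie Mellon University.

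Kelly, K. and Mayo-Wilson, C. (2010a) "Ockham Efficiency Theorem for Stochastic Empirical Methods," *Journal of Philosophical Logic* 39: 679-712.

Kelly, K. and Mayo-Wilson, C. (2010b) "Causal Conclusions that Flip Repeatedly and Their Justification," *Proceedings of UAI 2010*, arXiv:1203.3488.

Kihara, T. and Montalbán, A. (2019) "On the Structure of the Wadge Degrees of BQO-valued Borel Functions," *Transactions of the American Mathematical Society* 371, arXiv:1705.07802.

Laver, R. (1971) "On Fraïssé's Order Type Conjecture," *Annals of Mathematics* 93: 89-111.

Le Cam, L. (1964) "Sufficiency and Approximate Sufficiency," *Annals of Mathematical Statistics* 35: 1419-1455.

Le Cam, L. and Schwartz, L. (1960) "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *Annals of Mathematical Statistics* 31: 140-150.

Meek, C. (1995) "Strong Completeness and Faithfulness in Bayesian Networks," *Proceedings of UAI 1995*: 411-418.

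Ramdas, A. (2026) "A Complete Characterization of Sequential Testability and Change Detectability in I.I.D. Models," arXiv:2609.05752.

Selivanov, V. (2007) "Hierarchies of $\Delta^0_2$-measurable $k$-partitions," *Mathematical Logic Quarterly* 53: 446-461.

Spirtes, P., Glymour, C., and Scheines, R. (2000) *Causation, Prediction, and Search*, Cambridge: M.I.T. Press.

Wadge, W. (1983) *Reducibility and Determinateness on the Baire Space*, doctoral thesis, University of California, Berkeley.

## 14 Appendix: Proofs and Lemmas

Write $t\sqsubseteq t'$ if there is a homomorphism from tree $t$ into tree $t'$. Laver (1971) proved that rooted trees of height at most $\omega$, labelled from a better-quasi-order, are better-quasi-ordered by embedding. A finite set ordered by equality is a better-quasi-order. Only the following consequence is used.

> **(L)** If $t_1,t_2,\ldots$ are trees labelled from a fixed finite set, then $t_i\sqsubseteq t_j$ for some $i<j$.

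**Proof of theorem 1.** There is no infinite, strictly decreasing sequence $D_1\supset D_2\supset\cdots$ of $\sqsubseteq$-downward closed sets of trees, for choosing $t_i\in D_i\setminus D_{i+1}$ would contradict (L). So every non-empty family of such sets has a minimal member.

Let $Z_F(t)$ be the union of the sets assigned to the root by the $F$-realizations of $t$. Two facts are needed.

(a) If $t\sqsubseteq t'$, then $Z_F(t')\subseteq\mathrm{cl}_F Z_F(t)$. For a realization of $t'$ pulls back along the homomorphism to a realization of $t$, and the root of $t'$ lies below the image of the root of $t$.

(b) If $t$ has root label $T$ and immediate subtrees $t_i$, then

$$Z_F(t)=T\cap\bigcap_i\mathrm{cl}_F Z_F(t_i).$$

The inclusion from left to right follows by restricting realizations. Conversely, let $p$ belong to the right side. Nodewise unions of realizations are realizations, so each $t_i$ has a realization with root set $Z_F(t_i)$. Placing $\{p\}$ beneath these realizes $t$.

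*Choice of battery.* By (a), the set of trees having an $F$-realization is downward closed. It can only shrink as $F$ grows. Choose $F_0$ for which it is minimal. For any battery $F$, a tree with an $F_0$-realization then has an $(F_0\cup F)$-realization, which is also an $F$-realization. So every tree with an $F_0$-realization is forcible. Until the last step of the proof, work in the $F_0$-topology with a fixed countable base, and omit the subscript.

*Construction of states.* For open $U$ and world $p$, define:

$$D(U)=\{t:Z(t)\cap U\neq\emptyset\};\qquad D(p)=\{t:p\in\mathrm{cl}\,Z(t)\}.$$

Each $D(U)$ is downward closed by (a), and $D(p)$ is the intersection of $D(U)$ over the basic neighborhoods of $p$. Choose such a neighborhood $U_p$ with $D(U_p)$ minimal. Any two basic neighborhoods of $p$ contain a third, so $D(p)=D(U_p)$. Hence $D(p)$ takes only countably many values, and $D(q)\subseteq D(p)$ for all $q\in U_p$.

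Let $s_p=(T_p,D(p))$, labelled $T_p$, and let $\Gamma$ be the set of these states. Put $(T,D)\leq(T',D')$ just in case $D\supseteq D'$. Condition 3 is immediate. Condition 1 holds because $s_p\leq s_q$ for all $q\in U_p$.

*Forcibility.* Let $s=(T,D)\in\Gamma$. For each value $D'$ of $D(\cdot)$ that does not include $D$, choose a tree in $D\setminus D'$. Let $r_s$ have root label $T$ and these countably many trees as its immediate subtrees. By (b):

$$Z(r_s)=\{p\in T:D(p)\supseteq D\}.$$

This set contains each world with state $s$, so it is non-empty. Suppose that $s\leq s'=(T',D')$. Choose $q$ with $s_q=s'$. Then $q\in Z(r_{s'})$, so $r_{s'}\in D'\subseteq D$. Hence $r_{s'}\in D(p)$ for each $p\in Z(r_s)$, which says that $Z(r_s)\subseteq\mathrm{cl}\,Z(r_{s'})$. So $\Gamma$ has an $F_0$-realization.

Let $\Gamma^*_s$ be the tree of paths that begin with $s$. Pulling back along the last-state map gives it an $F_0$-realization, so it is forcible. Given any battery $F$, the sets $K_s=Z_F(\Gamma^*_s)$ are therefore non-empty. If $s\leq s'$ and $s\neq s'$, prefixing $s$ shows that $\Gamma^*_{s'}\sqsubseteq\Gamma^*_s$. So $K_s\subseteq\mathrm{cl}_F K_{s'}$ by (a). That is condition 2. $\dashv$

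**Proof of theorem 2.** Statement 1 is lemma 1. By lemmas 1 and 2, $\mathcal P^+\succeq\mathcal G_\Gamma$. By lemma 3, $\mathcal G_\Gamma\succeq\mathcal P^+$. That proves statement 3. For statement 2, let $M$ be given. Lemma 3 provides a method $N$ for $\mathcal G_\Gamma$ that imitates $M$ within $\eta$, and lemma 2 provides a decoding of the Ockham method that imitates $N$ within $\epsilon$. If $\Gamma$ has a least state, all three lemmas apply to $\mathcal P$ as well. $\dashv$

**Proof of corollary 3.** Let a decoding $N$ imitate an $\eta$-Ockham method within $\epsilon$, with respective error sequences $\epsilon_n$ and $\eta_n$. Worlds with the same answer have the same state. Being eventually constant at that state is a tail event, so it has chance one for $N$. Failure to ascend from $n$ onward depends only on the tail from $n$, so it has chance at most $\epsilon_n+\eta_n$. $\dashv$

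**Proof of theorem 4.** For (2) $\Rightarrow$ (3), each tree $\Gamma^*_s$ maps homomorphically into $\Gamma$. By lemma 4 and (2), it maps homomorphically into $\Delta$. Together these maps form a translation that never errs.

For (3) $\Rightarrow$ (2), a tree forcible in $\mathcal P$ has a homomorphism into $\Gamma$, by lemma 4. Lift it to $\Gamma^*$ by sending each node to the sequence of images along its branch, with immediate repetitions deleted. Compose with the translation and apply lemma 4 again.

By theorem 2, statement (1) is equivalent to $\mathcal G_\Gamma\succeq\mathcal G_\Delta$. For (3) $\Rightarrow$ (1), let $h$ never err and let $g$ be a world of $\mathcal G_\Gamma$. Obtain $c_n$ from $(g_1,\ldots,g_n)$ by deleting question marks and immediate repetitions. Let $h[g]$ be the stream whose $n$th entry is $h(c_n)$, or '?' if $c_n$ is empty. This is a world of $\mathcal G_\Delta$ with the same answer. Running a method on it imitates that method exactly.

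For (1) $\Rightarrow$ (3), let $N$ imitate the method that copies the data of $\mathcal G_\Delta$, with errors $\epsilon_n\to0$. In every world of $\mathcal G_\Gamma$, $N$ almost surely settles on a correctly labelled state, and it ascends from $n$ onward with chance at least $1-\epsilon_n$. Say that $b\in\Delta$ *matches* $s\in\Gamma$ if $N$ settles on $b$ with positive chance in some world that settles on $s$. Matching states have the same label, and every $s$ has a match because $\Delta$ is countable.

Suppose that $b$ matches $s$, in world $g$ with chance $a>0$, and let $s\leq s'$. Choose $n$ so large that $g_n=s$, that $\epsilon_n<a/2$, and that $N_n=b$ with chance exceeding $a/2$. Let $g'$ agree with $g$ through $n$ and equal $s'$ thereafter. In $g'$ there is a positive chance that $N_n=b$ and that $N$ ascends from $n$ onward. So some $b'\geq b$ matches $s'$. Choosing matches by recursion on the length of paths now yields a translation that never errs. $\dashv$

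**Proof of corollary 5.** Let $\mathcal P_1,\mathcal P_2,\ldots$ be such problems. They have simplicity orders $\Gamma_i$, by theorem 1. Make each $\Gamma_i^*$ into a tree by adding a root with one fixed, new label. By (L), there is a homomorphism $\Gamma_i^*\to\Gamma_j^*$ for some $i<j$. Following it with the last-state map gives a translation that never errs. So $R(\mathcal P_i^+,L)\leq R(\mathcal P_j^+,L)$, by theorem 4. Hence the risks contain no infinite, strictly decreasing sequence. $\dashv$

**Proof of theorem 6.** By theorem 2, replace the problems by their effect games. Let $\delta$ be the deficiency and let $v$ be the infimum on the right. Copying the data shows that $R(\mathcal G_\Delta,L_\Delta)=0$. So $R(\mathcal G_\Gamma,L_\Delta)\leq\delta$.

To see that $\delta\leq v$, take any loss, any method $M$ for $\mathcal G_\Delta$, and any random translation $H$, independent of the seed of $M$. In world $g$, run $M$ on $H[g]$. Unless $H$ errs at the final path of $g$, that stream is a world of $\mathcal G_\Delta$ with the right answer. So the risk exceeds the worst-case risk of $M$ by at most $\sup_c\Pr(H\text{ errs at }c)$.

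It remains to show that $v\leq R(\mathcal G_\Gamma,L_\Delta)$. Let $N$ have worst-case risk $r$ under $L_\Delta$, and let $\eta>0$. Freeze the output of $N$ just before its first failure to ascend. That cannot increase the loss, so assume that $N$ always ascends.

Define data strings $e_c$ by recursion on paths, starting from the empty string for the empty sequence. If $c$ extends $c^-$ by $s$, consider the world that presents $e_{c^-}$ followed by $s$ forever. With chance at least $1-r$, $N$ settles there on a state labelled $T_s$. So at some time beyond the end of $e_{c^-}$, its output is labelled $T_s$ with chance at least $1-r-\eta$. Let $e_c$ be the data through that time.

Let $H(c)$ be the output of $N$ at the end of $e_c$, using a single seed for all $c$. Since $N$ ascends, $H$ is a random translation. It errs at each $c$ with chance at most $r+\eta$. $\dashv$

**Proof of theorem 7.** One direction follows from theorem 4. For the other, suppose that every translation errs somewhere, and let $H$ err at each path with chance at most $e$. By theorems 4 and 6, it suffices to bound $e$ away from zero, independently of $H$. If $\Gamma$ is a finite partial order, then $\Gamma^*$ is finite and $e\geq1/|\Gamma^*|$.

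Now suppose that there are two answers. In either order, define a rank by stipulating that $\rho(s)\geq\alpha$ if and only if, for each $\beta<\alpha$, some $s'\geq s$ with the other label has $\rho(s')\geq\beta$. Since the orders are countable, each rank is a countable ordinal or $\infty$. A state of rank $\infty$ lies below an oppositely labelled state of rank $\infty$. Rank never increases along the order, and an ordinal rank strictly decreases when the label changes.

Say that $b\in\Delta$ matches $s\in\Gamma$ if it has the same label and $\rho(b)\geq\rho(s)$. If $b$ matches $s$ and $s\leq s'$, the preceding facts provide a $b'\geq b$ that matches $s'$. So if every state had a match, some translation would never err. Hence there are $s\in\Gamma$ and a countable ordinal $\alpha\leq\rho(s)$ such that every state of $\Delta$ labelled $T_s$ has rank below $\alpha$.

Let $A$ be the event that $H$ does not err at the path $(s)$. Consider only paths $c$ beginning with $s$, and let $\rho(c)$ be the rank of the last state. On $A$, the ordinals $Y_c=\rho(H(c))$ are below $\alpha$ and do not increase as $c$ is extended. Write $\lfloor x\rfloor_\gamma$ for the largest ordinal of the form $\omega^\gamma\cdot\xi$ that is at most $x$.

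*Claim.* If $\gamma$ is countable, $\rho(c)\geq\beta+\omega^\gamma$, and $\eta>0$, then $c$ has an extension $c'$ such that $\rho(c')\geq\beta$ and

$$\Pr\bigl(A\text{ and }Y_{c'}\geq\lfloor Y_c\rfloor_\gamma\bigr)\leq2e+\eta.$$

Call the displayed event a *failure*, and argue by induction on $\gamma$. If $\gamma=0$, extend $c$ by an oppositely labelled state of rank at least $\beta$. A failure requires an error at $c$ or at $c'$.

Let $\gamma>0$. By countable additivity, there are $\gamma'<\gamma$ and a finite $m$ such that, on $A$ and outside an event of chance $\eta/3$:

$$Y_c<\lfloor Y_c\rfloor_\gamma+\omega^{\gamma'}\cdot m.$$

For any finite $J>m$, one has $\rho(c)\geq\beta+\omega^{\gamma'}\cdot J$. So the claim for $\gamma'$ can be applied $J$ times in succession, with tolerance $\eta/3$, ending at a path $c'$ of rank at least $\beta$. Each application that does not fail lowers the coefficient $m$ in the displayed bound by one. So $m$ such applications bring $Y$ below $\lfloor Y_c\rfloor_\gamma$. By Markov's inequality, more than $J-m$ failures occur with chance at most $J(2e+\eta/3)/(J-m)$. For large $J$ that is at most $2e+2\eta/3$, which proves the claim.

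Write $\alpha=\omega^{\gamma_1}+\cdots+\omega^{\gamma_k}$ with $\gamma_1\geq\cdots\geq\gamma_k$, and let $\alpha_i$ be the sum of the first $i$ terms. If $Y<\alpha_i$, then $\lfloor Y\rfloor_{\gamma_i}\leq\alpha_{i-1}$. Starting at $(s)$, apply the claim with $\gamma=\gamma_i$ and $\beta=\alpha_{i-1}$, for $i=k,\ldots,1$. If $A$ held and none of these applications failed, the final rank would be below $\alpha_0=0$. So $1-e\leq\Pr(A)\leq k(2e+\eta)$ for every $\eta>0$. Hence $e\geq1/(2k+1)$. $\dashv$

**Proof of proposition 8.** Apply theorem 6. It suffices to consider random non-decreasing maps $H:\{0,\ldots,n\}\to\{0,\ldots,k\}$. For such a map induces a translation through the last state of a path. Conversely, a translation can be restricted to the paths $(0,1,\ldots,i)$, with '?' replaced by $0$.

Let $E_i$ indicate that $H(i)$ and $i$ differ in parity. Then $H(0)\geq E_0$ and $H(i)-H(i-1)\geq1-E_{i-1}-E_i$. So:

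$$H(n)\geq n-2\sum_{i=1}^{n-1}E_i-E_n.$$

If $n-k$ is even, then $H(n)\leq k-E_n$; put $m=n-1$ and $j=(n-k)/2$. If $n-k$ is odd, then $H(n)\leq k-1+E_n$; put $m=n$ and $j=(n-k+1)/2$. In both cases $\sum_{i=1}^mE_i\geq j$, so some error has chance at least $j/m$.

For the converse, note that $2j\leq m$. Let $B\subseteq\{1,\ldots,m\}$ be a uniformly random rotation, modulo $m$, of $\{2,4,\ldots,2j\}$. No two members of $B$ are consecutive. Put $H(0)=0$. Put $H(i)=H(i-1)$ if $i$ or $i-1$ is in $B$, and $H(i)=H(i-1)+1$ otherwise. Then $H(n)\leq k$, and $H$ errs exactly on $B$. So each error has chance at most $j/m$. $\dashv$

**Lemma 1 (Ockham methods exist)** *If $\mathcal P$ is a solvable sampling problem with simplicity order $\Gamma$, then $\mathcal P^+$ and $\mathcal P$ have $\epsilon$-Ockham methods for each $\epsilon>0$.*

**Proof.** It suffices to treat $\mathcal P^+$. Enumerate the battery of condition 1 as $f_1,f_2,\ldots$, padding with constants if necessary. Let $\phi(p)=(p(f_i))_i$, a point of $[0,1]^{\mathbb N}$ with the metric $\sum_i2^{-i}|z_i-z'_i|$. Let $u_s(z)$ be the distance from $z$ to $\{\phi(q):s\not\leq s_q\}$, which is infinite if that set is empty. By condition 1, $s\leq s_p$ if and only if $u_s(\phi(p))>0$.

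Average finitely many tests over disjoint blocks of observations and apply Chebyshev's inequality. This yields increasing sample sizes $n_k\geq k^2$ and estimates $z_k$, based on the first $n_k$ observations, such that in every world $z_k$ is within $4^{-k}$ of $\phi(p)$ with chance at least $1-\epsilon2^{-k}$. In that event, call stage $k$ *good*. Almost surely, all but finitely many stages are good.

Say that $s$ is *verified* at stage $k$ if $u_s(z_k)>2\cdot4^{-k}$. Then:

(i) a state verified at a good stage is $\leq s_p$;

(ii) almost surely, $s_p$ is verified at all sufficiently late stages;

(iii) if stages $k$ and $k+1$ are good, a state verified at $k$ is verified at $k+1$, since

$$u_s(z_{k+1})>2\cdot4^{-k}-4^{-k}-4^{-k-1}>2\cdot4^{-k-1}.$$

At stage $k$, also run a consistent method on $k$ disjoint samples of size $k$, with independent seeds, and let $a_k$ be a most frequent output. By Hoeffding's inequality and the Borel-Cantelli lemma, $a_k=T_p$ eventually, almost surely. Fix an enumeration of $\Gamma$. The *candidate* at stage $k$, if there is one, is a verified state among the first $k$ that is labelled $a_k$ and lies above every verified state among the first $k$. It is unique by condition 3. By (i) and (ii), it is almost surely $s_p$ from some stage onward.

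The method starts at '?'. It performs stage $k$ at time $m_k=k+n_k$, provided that at most $k$ blanks preceded the data. At all other times it repeats its last output. A stage has two steps. First, if the current output is an unverified state, replace it with '?'. Second, if there is a candidate above the resulting output, adopt the candidate.

After stage $k$, the output is '?' or is verified at $k$. By (iii), if all stages from $k$ onward are good, the outputs ascend from time $m_k$ onward. That event has chance at least $1-\epsilon2^{1-k}$. For $k=1$, the outputs then ascend from the beginning. Finally, by (i), at late stages the first step leaves an output $\leq s_p$, so the second step adopts $s_p$. $\dashv$

**Lemma 2 (repair)** *If $O$ is $\epsilon$-Ockham, then every method $N$ for $\mathcal G_\Gamma$ is imitated within $\epsilon$ by a decoding of $O$.*

**Proof.** At time $n$, find the last $j\leq n$ such that $O_{j-1}\not\leq O_j$, taking $j=1$ if there is none. Replace the entries before $j$ by '?'. Output what $N$ outputs at the end of the repaired string, using the same fresh seed at all times.

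Almost surely there are only finitely many repairs. The finally repaired stream $g$ is a world of $\mathcal G_\Gamma$ with the true answer, and it is independent of the seed. The game has countably many worlds, so the law $\lambda$ of $g$ is a permissible mixture. If $O$ ascends from $n$ onward, the decoding agrees from $n$ onward with the outputs of $N$ on $g$. So the law of its tail is within $\epsilon_n$ of $N[\lambda]_n$. $\dashv$

**Lemma 3 (forgery)** *Let $\Gamma$ be a simplicity order for $\mathcal P$, and let $\epsilon>0$. Every method $M$ for $\mathcal P^+$ is imitated within $\epsilon$ by a method for $\mathcal G_\Gamma$. If $\Gamma$ has a least state, so is every method for $\mathcal P$.*

**Proof.** For each delay $d$ and output string $y$ of length $n>d$, consider the chance over the seed that $M$ produces $y$, given $d$ blanks followed by a sample of size $n-d$. As a function of the sample, this is a test. Let $F$ be the battery of all these tests. By Scheffé's lemma, for fixed $d$ and $n$, the law of the first $n$ outputs in $(p,d)$ is an $F$-continuous function of $p$, with respect to total variation. Let $(K_s)$ be an $F$-realization of $\Gamma$.

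For each ascending string $e=(g_1,\ldots,g_n)$, define a law $\mu_e$ on output strings of length $n$. If $e$ consists of question marks, let $\mu_e$ be the law of the outputs of $M$ on $n$ blanks. Otherwise, let $d$ count the question marks, and let $\mu_e$ be the law of the first $n$ outputs in a world $(p_e,d)$. Here $p_e\in K_{g_n}$ is chosen by recursion, with $e^-=(g_1,\ldots,g_{n-1})$:

1. if $n=d+1$, choose it arbitrarily;
2. if $g_n=g_{n-1}$, keep $p_e=p_{e^-}$;
3. otherwise, choose it so that the marginal of $\mu_e$ on the first $n-1$ outputs is within $\epsilon2^{-n}$ of $\mu_{e^-}$.

The third choice is possible because $p_{e^-}\in\mathrm{cl}_F K_{g_n}$. In every other case, that marginal equals $\mu_{e^-}$.

The forger $N$ keeps a private string $Y^{(n)}$ with law $\mu_e$. To obtain it, he couples $Y^{(n-1)}$ maximally with the marginal of $\mu_e$, and then draws the last entry from its conditional law. So $Y^{(n)}$ fails to extend $Y^{(n-1)}$ with chance at most $\epsilon2^{-n}$ in case 3, and with chance zero otherwise. His $n$th output is the last entry of $Y^{(n)}$. All the sets involved are countable, so this is a measurable method.

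Fix a world $g$ of the game. After the last change in $g$, the chosen world $w=(p,d)$ stays fixed and has the same answer as $g$. From then on the private strings extend one another, and their union $Y$ has law $M[w]_1$. If no failure to extend occurs after time $n$, then $N_j=Y_j$ for all $j\geq n$. Hence:

$$\|N[g]_n-M[w]_n\|\leq\sum_{m>n}\epsilon2^{-m}=\epsilon2^{-n}.$$

If $\Gamma$ has a least state, first replace each '?' by that state. Then only the delay $d=0$ is used. $\dashv$

**Lemma 4 (forcible trees)** *If $\Gamma$ is a simplicity order for $\mathcal P$, then a tree is forcible in $\mathcal P$ if and only if it has a homomorphism into $\Gamma$.*

**Proof.** Realizations of $\Gamma$ pull back along homomorphisms, which proves one direction. For the other, realize the tree by sets $K_x$ for the battery of condition 1. Choose a world in the root set. Given a world $p\in K_x$ already chosen and a child $x'$ of $x$, the open neighborhood $\{q:s_p\leq s_q\}$ of $p$ meets $K_{x'}$. Choose the world for $x'$ in that intersection. Sending each node to the state of its chosen world is a homomorphism. $\dashv$
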